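# Critical neighbourhood sizes for the spatial modal and median curves of Gibbs random fields, with application to heterogeneity measurement

Claude

*Autonomous unpublished manuscript*

**Abstract** Spatial modal and median curves are computed by comparing each of $\hat n$ curves with those at its $k$ nearest sites and keeping the best one. We determine what these algorithms estimate when $k\to\infty$, for mixing Gibbs fields in a Hilbert space with a Gaussian reference measure and a bounded Lipschitz interaction of finite range. The median curve is consistent for all such fields if and only if $k/\log\hat n\to\infty$. When $k=o(\log\hat n)$ it approaches the most probable constant configurations, which for independent curves are the modes. For the modal curve, the critical size is an explicit multiple of $\log\hat n/\log(1/\psi(h))$, where $\psi(h)$ is the small ball probability at the bandwidth. This second result assumes a concave kernel, a regularly varying small ball exponent, a diverging critical size and an upper bound on $k$. We also identify the limits at both critical scales.

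**Keywords** Spatial mode · Spatial median · Functional data · Gibbs field · Erdős–Rényi law · Heterogeneity

## 1 Introduction

A sequence of images of one scene can be read as a random field of curves, with one curve per pixel. Dabo-Niang et al. (2010) took this view of oxygen images of a sediment irrigated by a worm. They measured the heterogeneity of a region by the index of Ferraty and Vieu (2006), a normalized distance between a modal curve and a median curve.

The mode estimate that they prove consistent sums a kernel over all $\hat n$ sites. The curves that they compute (their Sects. 3.1.1 and 3.1.2) are different. To account for spatial dependence, each curve is compared only with those at its $k$ nearest sites. The modal curve has the largest kernel score, and the median curve has the smallest sum of distances.

We ask what these two algorithms estimate. The best of $\hat n$ windows is an exceptional one, so they need not behave like their global versions. For the Gibbs fields of Sect. 2.2 and $k\to\infty$, the answer involves a third kind of central curve, the most probable common value of a large block of nearly equal curves. We call it a *diagonal mode*.

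- The median curve passes from the diagonal mode to the median at the scale $k\asymp\log\hat n$ (Theorem 1).
- Under assumptions H1–H3, which include an upper bound on $k$, the modal curve approaches the diagonal mode up to an explicit size $k^*\asymp\log\hat n/\log(1/\psi(h))$. It approaches the mode when $k/k^*\to\infty$ (Theorem 2).
- Both consistency conditions are necessary. Moreover, the diagonal mode can be placed near any prescribed curve, even for a 1-dependent field of standard Brownian motions (Theorem 3).

The closest earlier work is that of Dabo-Niang et al. (2014), who localize a density estimate by a second kernel on the sites and prove consistency of the estimate and of its mode. Ahmed et al. (2018) study prediction from a polynomial number of nearest sites. Related kernel density and mode estimates for random fields are treated by Dabo-Niang and Yao (2013) and Younso (2023). These approaches rest on consistency of the kernel estimate, which in a window of $k$ sites requires at least $k\psi(h)\to\infty$. Our condition involves $\psi(h)$ only through its logarithm and allows $k\psi(h)\to0$. To our knowledge, neither the thresholds nor the limits below them were known.

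The scale $\log\hat n$ for extreme window averages goes back to Erdős and Rényi (1970). Occurrences of approximate patterns in Gibbs fields are studied by Chazottes et al. (2006). That tight clusters favour high density is the idea behind the estimate of Venter (1967); see also Bayramoglu (2026). Here the centre of the pattern is itself selected, in a space that may be infinite dimensional, and it is the object of study. Our proofs use the classical block construction of the pressure (Georgii 1988) and the coding sets of Besag (1974).

Section 2 gives the convergence results. Section 3 applies them to the choice of $k$ and to the heterogeneity index. Section 4 concludes.

## 2 Nearest-site mode and median estimates for curves

Let $(X_i,\ i\in\mathbb Z^N)$ be a strictly stationary field with values in a separable Hilbert space $\mathcal E\ne\{0\}$, each $X_i$ being distributed as $X$. Let $\mathcal I_n$ be a rectangle of $\hat n\to\infty$ sites. Let $W$ consist of the $k=k_n\ge2$ sites nearest to the origin, the origin included, and put $V_j=j+W$. We suppose that the windows $V_j$, $j\in\mathcal I_n$, are fully observed. For a kernel $K$ and a bandwidth $h=h_n$, set

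$$S_j=\sum_{i\in V_j}K\!\left(\frac{\|X_i-X_j\|}{h}\right),\qquad T_j=\sum_{i\in V_j}\|X_i-X_j\|.$$

Then $X_{modal}$ is the curve at the site of $\mathcal I_n$ maximizing $S_j$, and $X_{median}$ is the curve at the site minimizing $T_j$. Ties are broken lexicographically. In either case the selected site is denoted by $\hat\jmath$.

We write $\mathcal B(x,t)$ for open balls, $d$ for the distance to a set, and $\Lambda_r=\{-r,\dots,r\}^N$. The configuration equal to $x$ at every site is $\underline x$. The constant $C$ may change from line to line, and "w.h.p." means with probability tending to one.

### 2.1 Assumptions

Let $\gamma$ be a centred Gaussian measure on $\mathcal E$ with injective covariance $\Gamma$. Put

$$\psi(t)=\gamma(\mathcal B(0,t)),\qquad \phi=-\log\psi,\qquad I(x)=\tfrac12\|\Gamma^{-1/2}x\|^2,$$

with $I=\infty$ outside the range of $\Gamma^{1/2}$. Let $\gamma_m$ be the image of $\gamma$ under $x\mapsto x/\sqrt m$. We use the following standard facts (Bogachev 1998).

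- The measure $\gamma$ has full support and no atoms, and the norm has all exponential moments. Anderson's inequality gives $\gamma(\mathcal B(x,t))\le\psi(t)$.
- The mean of $m$ independent variables of law $\gamma$ has law $\gamma_m$ and is independent of their differences.
- The measures $\gamma_m$ satisfy the large deviation principle with speed $m$ and rate $I$. The sublevel sets of $I$ are compact.

The next assumptions concern only the modal curve.

**H1** $K$ is continuous on $[0,\infty)$, concave and strictly decreasing on $[0,1]$, with $K(0)=1$ and $K=0$ on $[1,\infty)$.

**H2** For some $\beta\ge0$ and all $t>0$, $\phi(ts)/\phi(s)\to t^{-\beta}$ as $s\to0$.

**H3** $h\to0$, $\ \ell:=\log\hat n/\phi(h)\to\infty$, and $\log k+k\psi(h)=o(\ell)$.

H1 covers the triangular and quadratic kernels. H2 holds with $\beta=0$ in finite dimension and with $\beta=2$ for Brownian motion in $L^2[0,1]$.

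With the convention $0^0=1$, the function $t^\beta K(t)$ has a unique maximizer $t_*$ on $[0,1]$ and is strictly increasing on $[0,t_*]$. We define the critical size

$$k^*=t_*^\beta\,\frac{\log\hat n}{\phi(h)} .\tag{1}$$

Note that $k^*\asymp\ell=o(\log\hat n)$.

### 2.2 Dependency conditions

#### 2.2.1 Local dependence condition

We assume that there are a finite set $\Delta\ni0$ of sites and a bounded Lipschitz function $\Phi:\mathcal E^\Delta\to\mathbb R$ with the following property. For every finite $B$, the law of $X_B=(X_i)_{i\in B}$ given $X_{B^c}=\xi$ has a density with respect to $\gamma^B$ proportional to

$$\exp\Big\{-\sum_{i:\,(i+\Delta)\cap B\ne\emptyset}\Phi(x_{i+\Delta})\Big\},\qquad x_{B^c}=\xi .\tag{2}$$

For $A\subset B$, let $f^\xi_{A|B}$ be the marginal on $A$ of this density. Its average over $\xi$ is the density $f_A$ of $X_A$. We put $f=f_{\{0\}}$.

Let $\partial B$ be the set of sites of $B$ within distance $\operatorname{diam}\Delta$ of $B^c$. Each site enters $|\Delta|$ terms of (2), and at most $C|\partial B|$ terms involve $\xi$. Hence, uniformly,

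$$\big|\log f^\xi_{A|B}(x_A)-\log f^\xi_{A|B}(y_A)\big|\le C\sum_{i\in A}\min(1,\|x_i-y_i\|),\tag{3}$$

$$\big|\log f^\xi_{A|B}-\log f_A\big|\le C|\partial B|,\tag{4}$$

$$\log f^\xi_{B|B}(\underline x)=c_B-|B|\,\Phi(\underline x)+O(|\partial B|),\tag{5}$$

where $c_B$ does not depend on $x$. By (3), the conditional density of one curve given any collection of others lies in $[e^{-C},e^C]$. We use this last bound without further comment.

#### 2.2.2 Mixing condition

We also assume that

$$\varepsilon_r=\sup_{\xi,x}\big|\log f^\xi_{\{0\}|\Lambda_r}(x)-\log f(x)\big|\to0\qquad(r\to\infty).\tag{6}$$

This holds under Dobrushin's uniqueness condition, in particular when $\sup|\Phi|$ is small (Georgii 1988, Chap. 8).

A stationary field satisfying (2) and (6) will be called *admissible*. Independent curves with $\log f$ bounded and Lipschitz are an example.

### 2.3 The limiting centrality curves

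A sequence of finite sets $B$ is *regular* if $|B|\to\infty$ and, for each $r$, only $o(|B|)$ of its sites are within distance $r$ of $B^c$. When $k\to\infty$, both $W$ and $W\setminus\{0\}$ are regular. For a finite nonzero measure $\rho$ on $\mathcal E$, put

$$\Pi_B(\rho)=\frac1{|B|}\log\int f_B\,d\rho^B .$$

**Lemma 1** *Along regular sequences the following hold.*

*(i) $\Pi_B(\rho)$ converges, uniformly in $\rho$, to a limit $\Pi(\rho)$ that does not depend on the sequence.*

*(ii) Let $g\ge0$ have all exponential moments under $\rho$, and let $\bar g=|B|^{-1}\sum_{i\in B}g(x_i)$. For $t\in\mathbb R$ and $\eta>0$,*

$$\liminf\frac1{|B|}\log\int_{|\bar g-t|<\eta}f_B\,d\rho^B\ \ge\ \inf_{\lambda\in\mathbb R}\{\lambda t+\Pi(e^{-\lambda g}\rho)\}.$$

*The same holds for the set $\{\bar g<t+\eta\}$, with the infimum taken over $\lambda\ge0$.*

*Proof* By scaling, we may take $\rho$ to be a probability. Let $U$ be a cube of side $L$. All but $o(|B|)$ sites of $B$ are covered by disjoint translates $U_1,\dots,U_q\subset B$ of $U$. The chain rule and (4) give, pointwise,

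$$\Big|\log f_B-\sum_l\log f_{U_l}\Big|\le(C/L+o(1))|B|.$$

Since $|\Pi_U|\le C$, we get $|\Pi_B(\rho)-\Pi_U(\rho)|\le C/L+o(1)$ uniformly in $\rho$. This proves (i), together with $|\Pi-\Pi_U|\le C/L$.

For (ii), replace $f_B$ by $\prod_l f_{U_l}$ and normalize. The blocks become independent and identically distributed. The remaining sites are independent of them and contribute $o_P(1)$ to $\bar g$. Cramér's lower bound (Dembo and Zeitouni 1998, Sect. 2.2), applied to the block averages, gives both assertions with $\Pi_U$ in place of $\Pi$ and an error $C/L$. Let $L\to\infty$. □

We now define two families of centrality curves. For the modal curve, put

$$F_0=\log f,\qquad F_1(x)=-\Phi(\underline x),$$

$$F_\theta(x)=\frac1\theta\inf_{w>0}\{\Pi(\gamma+w\delta_x)-\theta\log w\}\qquad(0<\theta<1),$$

and let $\Omega_\theta$ be the set of minimizers of $I-F_\theta$.

It is known that $\gamma(\mathcal B(x,t))/\psi(t)\to e^{-I(x)}$ for every $x$ (Bogachev 1998; Dashti et al. 2013). Therefore

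$$\lim_{t\to0}P(X\in\mathcal B(x,t))/\psi(t)=f(x)e^{-I(x)} .$$

Thus $\Omega_0$ is the set of *modes* of $X$, in the small ball sense of assumption H5 of Dabo-Niang et al. (2010). The elements of $\Omega_1$, which minimize $I(x)+\Phi(\underline x)$, are the *diagonal modes*.

For the median curve, put $p(\lambda,x)=\Pi(e^{-\lambda\|\cdot-x\|}\gamma)$ and

$$R_c(x)=\sup_{\lambda>0}\frac{-p(\lambda,x)-c}{\lambda}\qquad(0\le c<\infty).$$

Let $\mathcal M_c$ be the set of minimizers of $R_c$, and let $\mathcal M_\infty=\Omega_1$.

**Remark 1** For independent curves, $\Pi(\rho)=\log\int f\,d\rho$. Each $F_\theta$ then equals $\log f$ up to a constant, so that $\Omega_\theta=\Omega_0$. Also $p(\lambda,x)=\log Ee^{-\lambda\|X-x\|}$.

Two more lemmas are needed. The first is a Laplace principle.

**Lemma 2** *Let $G_n$ be uniformly bounded, uniformly Lipschitz functions converging pointwise to $G$, and let $m_n\to\infty$. Let $\nu_n$ be probabilities whose densities with respect to $\gamma_{m_n}$ are proportional to $\exp\{m_n(G_n+o(1))\}$, with $o(1)$ uniform on $\mathcal E$. Then the set $\Omega$ of minimizers of $I-G$ is nonempty and compact. For each $\epsilon>0$ there is $\delta=\delta(G,\epsilon)>0$ such that, for large $n$,*

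$$\nu_n\{d(\cdot,\Omega)\ge\epsilon\}\le e^{-\delta m_n}.$$

*Proof* The function $I-G$ has compact sublevel sets. It therefore attains its minimum, and exceeds it by some $2\delta>0$ on the closed set $\{d(\cdot,\Omega)\ge\epsilon\}$.

On the open $\eta$-neighbourhood of the compact set $\{I\le L\}$ we have $|G_n-G|\le C\eta+o(1)$. The complement of this neighbourhood has $\gamma_{m_n}$-measure at most $e^{-m_n(L-o(1))}$. Taking $L$ large and $\eta$ small, we may replace $G_n$ by $G$ with an arbitrarily small change in exponential rates. Varadhan's lemma (Dembo and Zeitouni 1998, Sect. 4.3) concludes. □

The second passes from a fixed window to the selected one.

**Lemma 3** *Let $E_j$, $j\in\mathcal I_n$, be events.*

*(i) If $E_j$ depends only on $X_{V_j}$, $P(E_j\mid X_{V_j^c})\ge\pi_n$ and $\pi_n\hat n/k\to\infty$, then w.h.p. some $E_j$ occurs.*

*(ii) Let $\mathcal G_j$ be a $\sigma$-field for which $X_{V_j^c}$ and the score of $j$ are measurable. If $P(E_j\mid\mathcal G_j)\le\pi_n$ for all $j$, then $P(E_{\hat\jmath})\le Ck\pi_n$.*

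*Proof* The set $W$ lies in a cube $\Lambda_r$ with $|\Lambda_r|\le Ck$. Divide $\mathcal I_n$ into its residue classes modulo $2r+1$. Within a class the windows are disjoint. Some class has at least $\hat n/(Ck)$ sites, and successive conditioning gives (i).

For (ii), let $E_j'$ be the event that $j$ ranks first in its class. Then $E_j'\in\mathcal G_j$ and $\{\hat\jmath=j\}\subset E'_j$. Each class has only one first site, so

$$P(E_{\hat\jmath})\le\sum_jP(E_j\cap E_j')\le\pi_n\sum_jP(E_j')\le Ck\pi_n .\qquad\square$$

The factor in (ii) is $k$, where a union bound would give $\hat n$. This is what allows windows much smaller than $\log\hat n$.

### 2.4 Convergence results

The function $x\mapsto E\|X-x\|$ is coercive, and it is strictly convex because $X$ has full support. Its unique minimizer $\zeta$ is the *median* of $X$.

**Theorem 1** (Median curve) *Let the field be admissible, $k\to\infty$ and $\log\hat n/k\to c\in[0,\infty]$. Then $\mathcal M_c$ is nonempty and compact, $\mathcal M_0=\{\zeta\}$, and*

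$$d(X_{median},\mathcal M_c)\to0\quad\text{in probability.}$$

*Proof* **The case $c=\infty$.** Given $X_{V_j^c}$, all the curves of $V_j$ lie in $\mathcal B(0,\eta)$ with probability at least $(e^{-C}\psi(\eta))^k=\hat n^{-o(1)}$. By Lemma 3(i), there is a sequence $\eta_n\to0$ such that $T_{\hat\jmath}\le k\eta_n$ w.h.p.

Let $Y_j$ be the mean of the curves of $V_j$. Let $\mathcal G_j$ be generated by $\xi=X_{V_j^c}$ and the differences $X_i-X_j$, $i\in V_j$. Under $\gamma^{V_j}$ the mean is independent of the differences. So, given $\mathcal G_j$, the law of $Y_j$ is proportional to $f^\xi_{V_j|V_j}(x)\gamma_k(dy)$, where $x$ is the configuration with mean $y$ and the given differences.

On $\{T_j\le k\eta_n\}$ we have $\|x_j-y\|\le\eta_n$ and $\sum_i\|x_i-y\|\le2k\eta_n$. By (3) and (5), the conditional density is then proportional to $\exp\{k(F_1(y)+o(1))\}$, uniformly. Lemmas 2 and 3(ii) give

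$$P\big(T_{\hat\jmath}\le k\eta_n,\ d(Y_{\hat\jmath},\Omega_1)\ge\epsilon\big)\le Cke^{-\delta k}\to0 .$$

Since $\|X_{\hat\jmath}-Y_{\hat\jmath}\|\le\eta_n$ w.h.p., this case is proved. From now on $c<\infty$.

**Step 1: properties of $R_c$.** Jensen's inequality gives $-\lambda E\|X-x\|\le p(\lambda,x)\le0$, so $0\le R_c(x)\le E\|X-x\|$. The map $c\mapsto R_c(x)$ is convex, hence continuous on $(0,\infty)$. Taking $\lambda=1$ gives

$$R_c(x)\ge\|x\|-\Pi(e^{\|\cdot\|}\gamma)-c.\tag{7}$$

Next, split a large cube, whose side is a multiple of $2r+1$, into its $L=(2r+1)^N$ residue classes. Apply Hölder's inequality across the classes and successive conditioning within each. By (6),

$$p(\lambda,x)\le\frac1L\log\Big(1-e^{-\varepsilon_r}E\big[1-e^{-\lambda L\|X-x\|}\big]\Big).$$

Divide by $-\lambda$, and let $\lambda\to0$ and then $r\to\infty$. This gives $R_0(x)=E\|X-x\|$, so $\mathcal M_0=\{\zeta\}$.

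**Step 2: the best score is small.** We show that for fixed $x$ and $\eta>0$, w.h.p.

$$T_{\hat\jmath}\le(k-1)(R_c(x)+3\eta).\tag{8}$$

Let $\bar g_j$ be the average of $\|X_i-x\|$ over $V_j\setminus\{j\}$, so that $T_j\le(k-1)(\bar g_j+\|X_j-x\|)$.

If $c>0$, choose $c'\in(0,c)$ with $t:=R_{c'}(x)<R_c(x)+\eta$. Then $\lambda t+p(\lambda,x)\ge-c'$ for all $\lambda\ge0$. By Lemma 1(ii) and (4), the event $\{\bar g_j<t+\eta,\ \|X_j-x\|<\eta\}$ has probability at least $e^{-k(c'+o(1))}$ given $X_{V_j^c}$. As $\hat n/k=e^{k(c+o(1))}$, Lemma 3(i) gives (8).

If $c=0$, note that by (6) the covariances of the field $\|X_i-x\|$ tend to zero at infinity. Hence $\bar g_j\to R_0(x)$ in quadratic mean for each $j$. Among $L$ given sites, one satisfies $\|X_j-x\|<\eta$, except with probability at most $(1-e^{-C}\gamma(\mathcal B(x,\eta)))^L$. Letting $L$ be large gives (8).

**Step 3: no score is too small.** Let $c''>c$. By Markov's inequality and Lemma 1(i),

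$$P(T_j\le(k-1)t\mid X_j=x)\le\exp\{(k-1)(\lambda t+p(\lambda,x)+o(1))\},$$

uniformly in $\lambda>0$, $t$ and $x$. If $t<R_{c''}(x)$, some $\lambda$ satisfies $\lambda t+p(\lambda,x)<-c''$. Therefore

$$P\big(T_j<(k-1)R_{c''}(X_j)\big)\le e^{-k(c''-o(1))}=o(1/\hat n).$$

A union bound and (8) show that, for all $c''>c$ and $\eta>0$,

$$R_{c''}(X_{median})\le\inf R_c+\eta\quad\text{w.h.p.}\tag{9}$$

**Step 4: near minimizers converge.** Suppose that $c_l\to c$ and $\limsup R_{c_l}(x_l)\le\inf R_c$. By (7), along a subsequence $x_l$ converges weakly to some $x$, and $\|x_l-x\|\to\sigma\ge0$. For every $y$ and every $\alpha\in[0,\pi/2)$,

$$\|y-x_l\|\to\sqrt{\|y-x\|^2+\sigma^2}\ \ge\ \|y-x\|\cos\alpha+\sigma\sin\alpha .$$

Dominated convergence in $\Pi_B$ and the uniformity in Lemma 1(i) give

$$\limsup_l p(\lambda,x_l)\le p(\lambda\cos\alpha,x)-\lambda\sigma\sin\alpha .$$

Optimizing over $\lambda$, we obtain $\inf R_c\ge R_c(x)\cos\alpha+\sigma\sin\alpha$. Optimizing over $\alpha$, we obtain $\inf R_c\ge(R_c(x)^2+\sigma^2)^{1/2}$. Hence $\sigma=0$ and $x\in\mathcal M_c$.

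It follows that $\mathcal M_c$ is nonempty and compact. It also follows that $\{R_{c''}\le\inf R_c+\eta\}$ lies in any given neighbourhood of $\mathcal M_c$ once $c''-c$ and $\eta$ are small. With (9), this ends the proof. □

**Remark 2** For independent admissible curves with a unique mode, $k\to\infty$ and $k=o(\log\hat n)$, the median algorithm is thus a consistent estimate of the *mode*. It needs no bandwidth and no knowledge of $\gamma$.

For the modal curve, the decisive quantity is the fraction of the selected window that contributes to its score. Put

$$A_j=\{i\in V_j:\|X_i-X_j\|<h\}.$$

**Theorem 2** (Modal curve) *Let the field be admissible and let H1–H3 hold. Suppose that $k\to\infty$ and $\min(1,k^*/k)\to\theta\in[0,1]$. Then $\Omega_\theta$ is nonempty and compact, and*

$$|A_{\hat\jmath}|/k\to\theta,\qquad d(X_{modal},\Omega_\theta)\to0\quad\text{in probability.}$$

*Proof* Passing to subsequences, we may assume that $\ell/k\to\kappa\in[0,\infty]$. Then $\theta=\min(1,\kappa t_*^\beta)$.

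**Step 1: the size of $A_{\hat\jmath}$.** Fix $t,\eta\in(0,1)$, and let $q\le\min(k-1,(1-\eta)t^\beta\ell)$ be an integer. Consider the event that $X_j\in\mathcal B(0,\eta h)$ and that $q$ specified other curves of $V_j$ lie in $\mathcal B(0,th)$. By H2 and H3, its probability given $X_{V_j^c}$ is at least

$$e^{-C(q+1)}\psi(\eta h)\psi(th)^q\ge\hat n^{-1+\eta-o(1)} .$$

Since $k=\hat n^{o(1)}$, Lemma 3(i) gives

$$|A_{\hat\jmath}|\ge S_{\hat\jmath}\ge qK(t+\eta)\quad\text{w.h.p.}\tag{10}$$

If $\kappa=\infty$, take $q=k-1$ and $t,\eta$ small. This gives $|A_{\hat\jmath}|/k\to1$.

If $\kappa=0$, then (10) gives $|A_{\hat\jmath}|\ge\ell/C$ w.h.p. Moreover, by Anderson's inequality and because $k\phi(h)/\log\hat n\to\infty$,

$$P\big(\max_j|A_j|>\eta k+1\big)\le\hat n\,2^k(e^C\psi(h))^{\eta k}\to0 .$$

Now let $0<\kappa<\infty$, and consider the problem

$$v=\max\{sK(t):\ (s,t)\in[0,1]^2,\ s\le\kappa t^\beta\}.\tag{11}$$

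At a maximizer, $s=\min(1,\kappa t^\beta)$. If $\kappa t_*^\beta\le1$, the only maximizer has $t=t_*$. If $\kappa t_*^\beta>1$, then $s<1$ would force $t<t_*$, and a slightly larger $t$ would do better. So every maximizer has $s=\theta$.

Put $t_i=\|X_i-X_j\|/h$ for $i\in A_j\setminus\{j\}$. For $j=\hat\jmath$, let $\hat t$ be their average and $\hat s=(|A_{\hat\jmath}|-1)/k$. By concavity, $S_{\hat\jmath}\le1+k\hat sK(\hat t)$. Hence (10) gives $\hat sK(\hat t)\ge v-o_P(1)$.

To check the constraint in (11), let $1/\eta$ be an integer, and let $t_i'$ be the smallest multiple of $\eta$ exceeding $t_i$. For a given $j$, there are at most $(1+1/\eta)^k=\hat n^{o(1)}$ patterns $(A_j,(t_i'))$. Conditioning on $X_j$ shows that each has probability at most

$$\prod_ie^C\psi(t_i'h)=\hat n^{o(1)}\exp\Big\{-\phi(h)\sum_i(t_i')^{-\beta}\Big\}.$$

So w.h.p. every window satisfies $\sum_i(t_i')^{-\beta}\le(1+\eta)\ell$. By convexity, $\hat s\le(1+\eta)(\ell/k)(\hat t+\eta)^\beta$. As $\eta$ is arbitrary, compactness shows that $(\hat s,\hat t)$ approaches the maximizers of (11). Thus $\hat s\to\theta$ in probability.

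In all three cases, there are deterministic sets $\mathcal N_n$ of integers that contain $|A_{\hat\jmath}|$ w.h.p. and satisfy, uniformly in $m\in\mathcal N_n$,

$$m/k\to\theta,\qquad \log k+k\psi(h)=o(m).\tag{12}$$

For $\theta=0$, the second property follows from H3 and $m\ge\ell/C$.

**Step 2: the conditional law of the cluster.** Fix $j$ and write $V=V_j$. Let $Y_j$ be the mean of the curves of $A_j$. Let $\mathcal G_j$ be generated by $\xi=X_{V^c}$, the number $m=|A_j|$, and the list of differences $X_i-X_j$, $i\in A_j\setminus\{j\}$, in lexicographic order. We do not condition on the positions of these sites. The score $S_j$ is $\mathcal G_j$-measurable.

Under $\gamma^A$ with $|A|=m$, the mean and the list of differences are independent, and their laws do not depend on $A$. So the law of $Y_j$ given $\mathcal G_j$ is proportional to

$$\sum_{j\in A\subset V,\ |A|=m}f^\xi_{A|V}(x_A)\,v_A(x_A)\,\gamma_m(dy).$$

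Here $x_A$ has mean $y$ and the given differences. The factor $v_A(x_A)$ is the probability, given $\xi$ and $X_A=x_A$, that no curve of $V\setminus A$ lies in $\mathcal B(x_j,h)$.

For $m\in\mathcal N_n$, (12) gives $1\ge v_A\ge(1-e^C\psi(h))^k=e^{-o(m)}$. Every coordinate of $x_A$ is within $2h$ of $y$. By (3), the conditional density with respect to $\gamma_m$ is therefore proportional to $\exp\{m(G_n(y)+o(1))\}$, uniformly, where

$$G_n(y)=\frac1m\log\mathbb E_A\,f^\xi_{A|V}(\underline y).$$

The expectation is over a uniform $m$-subset $A$ of $V$ containing $j$. The functions $G_n$ are uniformly bounded and uniformly Lipschitz.

**Step 3: the limit of $G_n$.** We show that $G_n$ converges pointwise to $F_\theta$ plus a fixed constant, for all choices of $\xi$ and of $m\in\mathcal N_n$.

Let $\theta=0$. Build $A$ by starting from $j$ and drawing sites without replacement. Call a draw $i$ bad if $i+\Lambda_r$ is not contained in $V$ or contains an earlier site. Count $j$ as bad, and let $J$ be the number of bad sites. The chain rule, with (6) at the other sites, gives

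$$\big|\log f^\xi_{A|V}(\underline y)-m\log f(y)\big|\le m\varepsilon_r+CJ .$$

Given the past, a draw is bad with probability at most $(m|\Lambda_r|+o(k))/(k-m)=o(1)$. Hence $\mathbb E_Ae^{CJ}=e^{o(m)}$, and $\mathbb E_Ae^{-CJ}\ge e^{-o(m)}$ by Jensen's inequality. So $|G_n-\log f|\le\varepsilon_r+o(1)$ for every $r$.

Let $\theta=1$. Adding the $k-m=o(k)$ missing sites changes the density by a factor $e^{o(k)}$. By (4), $G_n(y)\to\Pi(\delta_y)$. By (5), this is $F_1(y)$ plus a constant.

Let $0<\theta<1$. Put $B=V\setminus\{j\}$, and let $z_l$ be the average of $f_A(\underline y)$ over the $l$-subsets $A$ of $B$. By (4), $e^{mG_n(y)}=z_{m-1}e^{o(k)}$. Adding a uniformly chosen site shows that $|\log z_{l+1}-\log z_l|\le C$. Also,

$$\int f_B\,d(\gamma+w\delta_y)^B=\sum_l\binom{k-1}{l}w^lz_l .$$

Keeping only the term $l=m-1$ gives the upper bound in

$$\lim\frac1k\log\Big[\binom{k-1}{m-1}z_{m-1}\Big]=\inf_{w>0}\{\Pi(\gamma+w\delta_y)-\theta\log w\}.\tag{13}$$

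For the lower bound, apply Lemma 1(ii) with $\rho=\gamma+\delta_y$, $g=\mathbf 1_{\{y\}}$ and $t=\theta$. It shows that the sum of $\binom{k-1}{l}z_l$ over $|l/(k-1)-\theta|<\eta$ has exponential rate at least the right side of (13). The rate of each of these terms differs from that of the term $l=m-1$ by an amount that vanishes with $\eta$. This proves (13). The binomial coefficient does not depend on $y$, so the claim follows.

**Step 4: conclusion.** Lemma 2 applies to every sequence of values of the conditioning variables with $m\in\mathcal N_n$, always with the same $\delta$. Its bound is therefore uniform. By Lemma 3(ii) and (12),

$$P\big(|A_{\hat\jmath}|\in\mathcal N_n,\ d(Y_{\hat\jmath},\Omega_\theta)\ge\epsilon\big)\le Ck\exp(-\delta\min\mathcal N_n)\to0 .$$

Finally $\|X_{\hat\jmath}-Y_{\hat\jmath}\|\le h\to0$. □

**Remark 3** The proof explains the transition. Up to $k^*$, the matching curves fill almost all of the selected window, so they interact with one another. Far above $k^*$ they are scattered, and only the marginal law matters.

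## 3 Some applications

### 3.1 The number of neighbours in practice

The limits found above can differ from the intended targets, even under very weak dependence. A field is 1-dependent if sets of sites at distance greater than one carry independent curves. An admissible 1-dependent field satisfies the local dependence and mixing conditions of Dabo-Niang et al. (2010), with $\gamma$ as reference measure.

**Theorem 3** *For every $\gamma$ as in Sect. 2.1, there are admissible fields of the following kinds.*

*(i) A 1-dependent field with marginal law $\gamma$, hence with $\Omega_0=\{0\}$, such that $0\notin\Omega_\theta$ for every $\theta\in(0,1]$.*

*(ii) Given $z\in\mathcal E$ and $\epsilon>0$, a 1-dependent field with marginal law $\gamma$ and $\Omega_1\subset\mathcal B(z,\epsilon)$.*

*(iii) An independent field with $\zeta\notin\mathcal M_c$ for every $c\in(0,\infty]$.*

*Proof* Let $e$ be a unit eigenvector of $\Gamma$. Let $a,b$ be bounded Lipschitz functions with

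$$\int a\,d\gamma=\int b\,d\gamma=\int ab\,d\gamma=0,\qquad \inf_{x,y}\,(1+a(x)b(y))>0.\tag{14}$$

On the lines parallel to the first axis, place independent stationary Markov chains with transition density $1+a(x)b(y)$ with respect to $\gamma$. By (14), the invariant law is $\gamma$ and the two-step transition density equals 1. The field is thus 1-dependent. It is admissible, with $\Phi(x,y)=-\log(1+a(x)b(y))$ and $\varepsilon_r=0$ for $r\ge1$. Moreover,

$$F_1(x)=\log(1+a(x)b(x)),\qquad f_A(\underline x)=e^{N_AF_1(x)},$$

where $N_A$ counts the pairs of sites of $A$ that are adjacent along the first axis.

(i) Take

$$a(x)=\tfrac14\sin\langle x,e\rangle,\qquad b(x)=\cos\langle x,e\rangle-\int\cos\langle y,e\rangle\,\gamma(dy).$$

Then (14) holds by symmetry, and $F_1(0)=0$. For a uniform subset $A$ of size $m\sim\theta k$ of a window, $\mathbb E_AN_A/m\to\theta$. Step 3 of the proof of Theorem 2 and Jensen's inequality give

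$$F_\theta(x)-F_\theta(0)\ge\theta F_1(x).$$

As $s\downarrow0$, we have $F_1(se)\sim sb(0)/4$ with $b(0)>0$, whereas $I(se)=O(s^2)$. So $0$ does not minimize $I-F_\theta$.

(ii) We may assume $I(z)<\infty$, since such points are dense. Fix $M$ with $2\log M>I(z)+\log2$. Let $s(x)=M(1-\|x-z\|/\eta)_+$, with mean $\bar s$ and standard deviation $\sigma$ under $\gamma$. Let $g$ be a fixed bounded Lipschitz function of mean 0 and variance 1, and take

$$a=s-\bar s+\sigma g,\qquad b=s-\bar s-\sigma g.$$

The three integrals in (14) vanish. As $\eta\to0$, both $a-s$ and $b-s$ tend to zero uniformly. So for small $\eta<\epsilon$, (14) holds, $F_1(z)\ge2\log M$, and $F_1\le\log2$ outside $\mathcal B(z,\eta)$. Hence all minimizers of $I-F_1$ lie in that ball.

(iii) Put $u(x)=\langle x,e\rangle/\|x\|$, with $u(0)=0$, and

$$\chi(x)=\tau_1\min(\|x\|,1-\|x\|)_+-\tau_2\min(\|x\|-1,1)_+ .$$

Choose $\tau_1,\tau_2\in(0,1/2)$ with $\int u^2\chi\,d\gamma=0$. Take independent curves with density $f=1+u\chi$, whose logarithm is bounded and Lipschitz.

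The reflection in $e^\perp$ preserves $\gamma$, so $E(X/\|X\|)=e\int u^2\chi\,d\gamma=0$. Thus $\zeta=0$. Since $f(se)=1+\tau_1s$ for small $s$, we have $0\notin\Omega_1=\mathcal M_\infty$.

Let $0<c<\infty$ and $Q(\lambda,x)=(-p(\lambda,x)-c)/\lambda$, which is 1-Lipschitz in $x$. The function $Q(\cdot,0)$ tends to $-\infty$ at zero. It tends to $0$ at infinity, because $0$ is in the support of $X$. It is positive somewhere, because $0$ is not an atom. So there is a compact interval $L\subset(0,\infty)$ outside which $Q(\lambda,se)\le R_c(0)/2+|s|$, with $R_c(0)>0$.

By dominated convergence, $\partial_sp(\lambda,se)$ is jointly continuous in $(\lambda,s)$. At $s=0$ it is a positive multiple of

$$\int u^2\chi\,e^{-\lambda\|x\|}\,d\gamma=\int u^2\chi\,\big(e^{-\lambda\|x\|}-e^{-\lambda}\big)\,d\gamma>0 .$$

Hence $\max_LQ(\cdot,se)<R_c(0)$ for small $s>0$. Therefore $R_c(se)<R_c(0)$ for small $s>0$. □

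**Corollary 1** *Let $k=k_n\ge2$ be any sequence.*

*(a) $X_{median}\to\zeta$ in probability for every admissible field if and only if $k/\log\hat n\to\infty$.*

*(b) Under H1–H3, $d(X_{modal},\Omega_0)\to0$ in probability for every admissible field if and only if*

$$\frac{k\,\log(1/\psi(h))}{\log\hat n}\to\infty .$$

*Proof* Sufficiency is given by Theorem 1 with $c=0$ and Theorem 2 with $\theta=0$.

If the condition fails, there is a subsequence along which either $k$ is constant, or $k\to\infty$ with $c>0$ (respectively $\theta>0$). In the second case use Theorem 3(iii) (respectively 3(i)) and the compactness of the limit sets.

If $k$ is constant, condition on $X_{V_j^c}$ and on all the differences within $V_j$. The law of $X_j$ is then at most $e^{Ck}$ times a translate of $\gamma_k$. Lemma 3(ii) gives, for every $x$,

$$P(\|X_{\hat\jmath}-x\|<\epsilon)\le Cke^{Ck}\psi(\epsilon\sqrt k).$$

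This is below $1/2$ for small $\epsilon$, uniformly in $n$. So neither algorithm converges to a point. □

### 3.2 Brownian curves

Let $\gamma$ be Wiener measure on $L^2[0,1]$, so that $\phi(h)\sim1/(8h^2)$ (Li and Shao 2001). For the triangular kernel $K(t)=(1-t)_+$ we have $t_*=2/3$, and (1) gives

$$k^*\sim\tfrac{32}{9}\,h^2\log\hat n .$$

Take $h=(\log\hat n)^{-u}$ with $0<u<1/2$, and $k\sim(\log\hat n)^v$ with $v>0$. Then H3 holds for every $v$. The modal curve is consistent for all admissible fields exactly when $v>1-2u$, and the median curve exactly when $v>1$.

Throughout this range $k\psi(h)\to0$. A given window therefore contains, w.h.p., no other curve within $h$ of its centre. The local density estimate is uninformative at almost all sites, and yet its maximizer is consistent when $v>1-2u$.

### 3.3 Heterogeneity measurements

The index used by Dabo-Niang et al. (2010) is

$$HIR=\frac{\|X_{modal}-X_{median}\|}{\|X_{modal}\|+\|X_{median}\|}.$$

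Consider an admissible field with a unique mode $\omega$ and a unique diagonal mode $\omega_*$. Under H1–H3 and $k\to\infty$, Theorems 1 and 2 give the limits in Table 1, provided the denominators do not vanish.

**Table 1** Limits in probability

| Number of neighbours | $X_{modal}$ | $X_{median}$ | $HIR$ |
|---|---|---|---|
| $k\le(1+o(1))k^*$ | $\omega_*$ | $\omega_*$ | $0$ (if $\omega_*\neq0$) |
| $k^*\ll k\ll\log\hat n$ | $\omega$ | $\omega_*$ | $\dfrac{\lVert\omega-\omega_*\rVert}{\lVert\omega\rVert+\lVert\omega_*\rVert}$ |
| $k\gg\log\hat n$ | $\omega$ | $\zeta$ | $\dfrac{\lVert\omega-\zeta\rVert}{\lVert\omega\rVert+\lVert\zeta\rVert}$ |

Only in the last row does the index compare the mode with the median. In the first row it vanishes, however far apart these are. In the second row it reflects spatial dependence. It vanishes there for independent curves, while by Theorem 3(i) it can be positive for a field whose marginal law is Gaussian.

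## 4 Conclusion and discussions

For admissible fields, restricting the comparisons to nearest sites can change the quantity being estimated. To recover the median of the marginal law in general, $k$ must dominate $\log\hat n$. To recover the mode under H1–H3, it must dominate the smaller size $k^*$. Both thresholds depend on $\hat n$, so indices computed with the same $k$ on regions of very different sizes need not be comparable.

The five regions of the bioturbation study contain between 2121 and 3999 pixels. There $\log\hat n$ is about 8, close to the size of a $3\times3$ window. The critical scale is thus one that a user could well choose, although our asymptotic results do not settle the behaviour of that dataset.

Theorem 1 covers windows of every growth rate, but Theorem 2 does not cover windows larger than H3 allows. We have also not treated rates of convergence, windows truncated by the edge of the image, estimated semi-metrics or unbounded interactions.
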